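# A Threshold at Noise Exponent 2/3 in Multi-view Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-view framework of Sridharan and Kakade [2008], neither view adds more than $\epsilon$ nats of information about the label to the other. They treat classification under Tsybakov's noise condition with exponent $\alpha$, and they justify canonical correlation analysis (CCA) for convex losses. We ask how few labels these two assumptions allow. We consider binary labels, finite views and a known unlabeled distribution, and our lower bounds take the margin constant in the noise condition to be small. The answer changes at $\alpha=2/3$.

Below $2/3$, the noise condition saves essentially no labels at fixed accuracy, whatever the unlabeled distribution. If the leading canonical variates are well spread, then for small $\epsilon$ and small constant excess risk CCA is optimal among all learners, up to constant factors in the sample size and in the cutoff.

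From $2/3$ on, both statements fail. We give two distributions on pairs of $d$-bit strings with identical marginals and identical canonical correlations. For any $K$, and for suitable $\epsilon$ and correlation, one requires $\Omega(d^K)$ labels while $O(\log d)$ suffice for the other. For strongly correlated views and large $d$, we determine both minimax learning curves up to constant factors over a range of polynomial sample sizes. A logarithmic factor appears at the critical exponent.

## 1 Introduction

When two views are redundant for a label, good predictors from the two views nearly agree. Unlabeled data reveal which functions can agree, and this shrinks the supervised problem. CCA makes the reduction concrete by keeping only the directions that are highly correlated across views.

Sridharan and Kakade [2008] derive guarantees of this kind from a bound on conditional mutual information. Their analysis of the $0/1$ loss (their Example 2) imposes Tsybakov's noise condition on each view and on the pair. Their analysis of CCA (their Theorem 6) bounds the cost of discarding correlations below $1-g$ by a term proportional to $1/g$. Both give upper bounds only. It is natural to ask whether a learner who knows that the noise is low can do with fewer labels than there are strong canonical directions.

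We show that this depends on the noise exponent, and we locate the threshold. We first fix the setting, and then describe the two sides of the threshold together with earlier work.

### 1.1 Redundant Views with Low Noise

Let $P$ be the distribution of $(X_1,X_2)$ on a finite set $\mathcal X_1\times\mathcal X_2$, with marginals of full support. A *task* is a conditional law of $Y\in\{-1,1\}$, described by $\eta=E[Y|X_1,X_2]$. Put $\eta_v=E[Y|X_v]$ and $y^*=\operatorname{sign}\eta$, where $\operatorname{sign}0=1$. The excess $0/1$ risk of a classifier $f$ is
$$\mathcal E(f)=E\big[|\eta|\,\mathbb 1\{f\ne y^*\}\big].$$
We write $\|\cdot\|$ for the $L_2$ norm and $z_\pm=\max\{\pm z,0\}$. Throughout, $\epsilon,\alpha\in(0,1]$ and $s=(1-\alpha)/\alpha$.

**Assumption 1 (Redundancy)** $I(Y:X_2|X_1)\le\epsilon$ *and* $I(Y:X_1|X_2)\le\epsilon$.

Say that a random variable $F$ has *margin constant* $b$ if
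$$\Pr(|F|<bu^s)\le u\qquad\text{for all }u\in(0,1].$$

**Assumption 2 (Low Noise)** *Each of $\eta,\eta_1,\eta_2$ has margin constant $b$.*

Up to the value of the constant, this is the condition $\Pr(f\ne y^*)\le C\,\mathcal E(f)^\alpha$ of Tsybakov [2004], applied to each view and to the pair. We fix $b\in(0,b_0]$, where $b_0\le1/4$ is a small constant depending only on $\alpha$. The upper bounds hold for every $b>0$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $\alpha$ and $b$.

A learner knows $P$, which corresponds to unlimited unlabeled data, and receives $n$ labeled examples. Let $R_\alpha(P,n,\epsilon)$ be the minimax expected excess risk over tasks satisfying both assumptions. Let $R_0(P,n,\epsilon)$ be the same quantity under Assumption 1 alone. Learners may be randomized and may predict from both views.

Our results are expressed through one increasing function on $(0,1]$:
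$$\omega(g)=\begin{cases}g,&\alpha<2/3,\\ g\ln(e/g),&\alpha=2/3,\\ g^{(2-\alpha)/(2\alpha)},&\alpha>2/3.\end{cases}$$
Informally, $\omega(g)$ is the information needed to place a low-noise decision boundary across a direction of correlation $1-g$. At distance $z$ from the boundary, $|\eta|$ must be at least about $z^s$. Redundancy limits the integral of the squared derivative of $\eta$, and $\int_0^1z^{2s-2}dz$ converges exactly when $\alpha<2/3$.

### 1.2 Optimality of CCA

Kakade and Foster [2007] justified CCA for multi-view regression. Tosh et al. [2021] obtained related guarantees for contrastive representations under redundancy, and HaoChen et al. [2021] analyzed spectral features for classification. The closest optimality result is that of Johnson et al. [2023]. They show that the leading eigenfunctions minimize the worst-case squared approximation error for nearly view-invariant targets, among linear spaces of a given dimension.

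That result leaves open what nonlinear learners can achieve under the $0/1$ loss and low noise. Section 2 gives lower bounds against all learners. At fixed accuracy, the noise condition can at most make redundancy $\omega(g)$ as useful as redundancy of order $g$. For $\alpha<2/3$ this is only a constant factor.

### 1.3 Fewer Labels than Canonical Directions

Section 3 shows that the whole gain permitted by $\omega$ is attained when the views have independent coordinates. It then shows that the canonical correlations cannot tell us whether this gain is available.

The upper bound extends the junta theorem of Bourgain [2002] to real-valued functions with a margin condition. For Boolean functions, Kindler and O'Donnell [2012] obtained the sharp order in that theorem by dividing a Gaussian rotation into small steps; see also Eldan et al. [2022]. We borrow their rotation, and the case $\alpha=1$ of Theorem 4(a) is essentially their argument. For real-valued functions, control of squared differences alone does not give a junta [O'Donnell and Servedio, 2007]. Feldman and Vondrák [2016] recover one by also controlling differences in a lower power. We identify exactly which margin exponents suffice. Audibert and Tsybakov [2007] observed a related conflict between Hölder smoothness and the margin condition.

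All proofs are in the Appendix.

## 2 Arbitrary Views

### 2.1 The CCA Baseline

We apply CCA to all functions of each view, so that no approximation error comes from a hypothesis class. The *canonical variates* $\phi_i$ form an orthonormal eigenbasis of the map $f\mapsto E[E[f|X_2]|X_1]$ on functions of $X_1$. The eigenvalues are $\gamma_i^2$, where $\gamma_i\ge0$ is the canonical correlation. When $\gamma_i>0$, the partner of $\phi_i$ is $\phi_i'=E[\phi_i|X_2]/\gamma_i$.

Let $N(g)=\#\{i:\gamma_i>1-g\}$. The CCA classifier with cutoff $g\in(0,1]$ is the sign of
$$\hat p=\sum_{\gamma_i>1-g}\widehat E[Y\phi_i]\,\phi_i,$$
where $\widehat E$ averages over the labeled sample. Standard arguments give the following bound, which we record for comparison.

**Proposition 1** *Under Assumptions 1 and 2,*
$$E\,\mathcal E(\operatorname{sign}\hat p)\le C\left(\frac\epsilon g+\frac{N(g)}n\right)^{1/(2-\alpha)}.$$

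### 2.2 Lower Bounds

The first lower bound turns any learner for low-noise tasks into a learner for all redundant tasks.

**Theorem 2** *For every $P$, every $n\ge1$, and all $0<\delta\le1$ and $0<g\le\delta^2$,*
$$R_0\big(P,\lceil n/\delta^2\rceil,\ \delta^2g/8\big)\le C\Big(\delta+R_\alpha\big(P,n,\omega(g)\big)^\alpha\Big).$$

Suppose that $\alpha<2/3$, that $\epsilon\le\delta^2$, and that $n$ labels give excess risk $\delta^{1/\alpha}$ on low-noise tasks. Then $\lceil n/\delta^2\rceil$ labels give excess risk $O(\delta)$ with no noise condition at all, at redundancy $\delta^2\epsilon/8$.

The second lower bound counts canonical directions. Variates supported on an event of negligible probability cannot make learning hard, so we define the *spread* of orthonormal functions $\phi_1,\dots,\phi_N$ as
$$E\Big(\frac1N\sum_{i=1}^N\phi_i^2\Big)^{1/2}.$$
The spread is at most $1$, with equality for $\pm1$-valued functions. By Hölder's inequality, it is at least $B^{-1/2}$ when all fourth moments are at most $B$.

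**Theorem 3** *Suppose that $P$ has $N$ canonical variates with correlations at least $1-g$ and spread at least $\kappa$, where $0<g\le c\kappa^6$. If $\epsilon\ge\omega(512g/\kappa^2)$ and $n\le\kappa^2N/50$, then*
$$R_\alpha(P,n,\epsilon)\ge c\kappa^2.$$

Take $\alpha<2/3$, a small constant target risk and small $\epsilon$, and suppose that the leading variates have constant spread. Then every learner needs order $N(c'\epsilon)$ labels, and CCA succeeds with order $N(C'\epsilon)$ labels. Here $c'$ and $C'$ also depend on the spread and the target risk.

## 3 Product Views

### 3.1 An Upper Bound

Let $P=P_0^{\otimes d}$, so that the views consist of $d$ independent pairs of symbols from a finite source $P_0$. Assume that the maximal correlation of $P_0$, its largest canonical correlation apart from that of the constant function, is at most $1-\rho$ for some $\rho>0$.

Fix an integer $k\ge1$ and put
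$$g=k\rho,\qquad \mu=\min\Big\{1,\frac{\epsilon}{\omega(g)}\Big\}^{\alpha/(2-\alpha)},\qquad \Delta=\min\Big\{\mu,\sqrt{\mu\epsilon/g}\Big\}.\tag{1}$$
For $J\subseteq[d]$, let $W_J$ be the span of the functions of $X_1$ that depend on the coordinates in $J$ and on at most $k-1$ others.

**Theorem 4** *Let $P$ be as above and let $g\le1/4$. There are $J_0$ and $C'$, depending only on $P_0,\rho,\epsilon$, such that the following hold under Assumptions 1 and 2.*

*(a) For some $J$ with $|J|\le J_0$, the squared distance from $\operatorname{sign}\eta_1$ to $W_J$ is at most $C\mu$.*

*(b) Empirical risk minimization over $\{\operatorname{sign}p:\ p\in W_J,\ |J|\le J_0\}$ has expected excess risk at most*
$$C\Delta+C'\sqrt{\frac{d^{k-1}+\ln d}{n}}.$$

For $k=1$, part (a) says that the Bayes classifier of the first view nearly depends on boundedly many coordinates once $\epsilon\ll\omega(\rho)$. When $\alpha\ge2/3$, this can hold even though $\epsilon\gg\rho$.

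### 3.2 Two Distributions with the Same Canonical Correlations

In both examples, each view is uniform on $\{-1,1\}^d$.

**Example 1 (Cube)** Obtain $X_2$ by flipping each bit of $X_1$ independently with probability $\rho/2$. The parities are canonical variates. The canonical correlations are $(1-\rho)^j$, with multiplicity $\binom dj$, for $0\le j\le d$.

**Example 2 (Tree)** Put $N_j=\sum_{i\le j}\binom di$. Regard the strings as the leaves of a binary tree, and list its internal nodes in breadth-first order. Splitting the first $N_j-1$ nodes gives a partition $\Pi_j$ with $N_j$ cells. These partitions are nested, and the first $\lfloor\log_2N_j\rfloor$ bits are constant on each cell of $\Pi_j$.

Independently of $X_1$, draw $\Lambda\in\{0,\dots,d\}$ with $\Pr(\Lambda\ge j)=(1-\rho)^j$. Then draw $X_2$ uniformly from the cell of $\Pi_\Lambda$ containing $X_1$. The conditional expectation operator is $\sum_j\Pr(\Lambda=j)E[\,\cdot\,|\Pi_j]$. It multiplies by $(1-\rho)^j$ the $\Pi_j$-measurable functions orthogonal to all $\Pi_{j-1}$-measurable functions. These form a space of dimension $\binom dj$, so the canonical correlations are exactly those of the cube.

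Our main result gives both learning curves.

**Theorem 5** *There is $c_0>0$, depending only on $\alpha$, with the following property. Fix $0<\rho\le\epsilon\le1$ and $k\ge1$ with $g=k\rho\le c_0$. Let $n=n(d)$ satisfy $d^{k-1}+\ln d=o(n)$ and $n=o(d^k)$. Then, for all large $d$,*
$$R_\alpha(P_{\rm cube},n,\epsilon)\asymp\Delta,\qquad R_\alpha(P_{\rm tree},n,\epsilon)\asymp\min\{1,\epsilon/g\}^{1/(2-\alpha)}.$$
*The lower bounds hold for all $n\le c'd^k$, where $c'>0$ does not depend on $d$.*

On the tree, the CCA bound of Proposition 1 is therefore sharp for every $\alpha$. On the cube the risk is of constant order when $\epsilon\ge\omega(g)$, and otherwise it has the following order.

| Exponent | Minimax excess risk on the cube |
|---|---|
| $\alpha<2/3$ | $(\epsilon/g)^{1/(2-\alpha)}$ |
| $\alpha=2/3$ | $\min\{(\epsilon/g)^{1/2}\ln^{-1/2}(e/g),\ (\epsilon/g)^{3/4}\ln^{-1/4}(e/g)\}$ |
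| $\alpha>2/3$ | $\min\{\epsilon^{\alpha/(2-\alpha)}g^{-1/2},\ \epsilon^{1/(2-\alpha)}g^{-3/4}\}$ |

Below $2/3$ the two curves agree. From $2/3$ on, they separate.

**Corollary 6** *Let $\alpha\ge2/3$. For every integer $K\ge1$ and every $\delta>0$, there is $\rho>0$ such that, with $\epsilon=K\rho$ and $d\to\infty$, excess risk $\delta$ is attainable on the cube from $O(\log d)$ labels, whereas excess risk below $c$ on the tree requires $\Omega(d^K)$ labels. The constants in $O$ and $\Omega$ depend on $\alpha,b,K,\delta$.*

The usual linear methods do not realize this saving. The next statement follows from a counting argument of a familiar kind [Ben-David et al., 2002, Warmuth and Vishwanathan, 2005].

**Proposition 7** *Consider the cube with $\rho\le\min\{\epsilon,1/2\}$. Suppose that a learner outputs the sign of an element of a linear space that is chosen without seeing the labels and has dimension at most $d/50$. Then its expected excess risk is at least $1/8$ on some task satisfying Assumptions 1 and 2.*

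The estimate $\hat p$ lies in the span of $n$ functions determined by the inputs. Kernel co-regularization with a squared penalty, and with parameters chosen without labels, returns an element of the span of $2n$ such functions [Sindhwani and Rosenberg, 2008]. Both methods thus need $\Omega(d)$ labels where $O(\log d)$ suffice.

## 4 Discussion

**The bounds of Sridharan and Kakade.** For classification with unrestricted hypothesis classes, their analysis gives a bias of $\sqrt\epsilon$ and a disagreement of order $\epsilon^{\alpha/2}$ between the single-view Bayes classifiers. Lemma 8 below improves these to order $\epsilon^{1/(2-\alpha)}$ and $\epsilon^{\alpha/(2-\alpha)}$. Taking $k=\lfloor c_0/\rho\rfloor$ in Theorem 5 shows that the first order cannot be beaten with $o(d^k)$ labels, and $k$ can be made arbitrarily large. The more substantial room for improvement lies in the dependence on the cutoff $g$. On the cube it exists precisely when $\alpha\ge2/3$.

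**Limitations.** Theorem 5 fixes $\rho,\epsilon,k$ before letting $d$ grow. The constant $J_0$ is large, and we have not optimized it. We also make no claim that the learner of Theorem 4 is computationally efficient.

## A Proofs

We use the identities $1+s=1/\alpha$ and $1+2s=(2-\alpha)/\alpha$. In particular, $\alpha<2/3$ means $s>1/2$, and $\omega(g)=g^{s+1/2}$ for $s<1/2$. We also use $g\le\omega(g)\le1$, and $\omega(Kg)\le K\omega(g)$ for $1\le K\le1/g$.

Six lemmas precede the proofs of the theorems. Lemma 8 collects standard facts, Lemmas 9–11 serve the lower bounds, and Lemmas 12–13 serve the upper bound.

**Lemma 8** *(a) We have $I(Y:X_{3-v}|X_v)\ge\frac12\|\eta-\eta_v\|^2$. If $|\eta|\le1/2$, then also $I(Y:X_{3-v}|X_v)\le\frac43\|\eta-\eta_v\|^2$.*

*(b) Under Assumption 1, $\sum_i(1-\gamma_i^2)\langle\eta_1,\phi_i\rangle^2\le\|\eta_1-\eta_2\|^2\le8\epsilon$.*

*(c) Under Assumption 2, every classifier $f$ and real function $p$ satisfy*
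$$\Pr(f\ne y^*)\le C\mathcal E(f)^\alpha,\qquad \mathcal E(\operatorname{sign}p)\le C\|p-\eta\|^{2/(2-\alpha)}.$$

**Proof:** The divergence between random signs with means $x$ and $y$ is at least $(x-y)^2/2$ by Pinsker's inequality. It is at most the $\chi^2$ divergence $(x-y)^2/(1-y^2)$. This gives (a).

The sum in (b) equals $\|\eta_1-E[\eta_1|X_2]\|^2$, which is at most $\|\eta_1-\eta_2\|^2$. Now use (a) and the triangle inequality.

For (c), let $m=\Pr(f\ne y^*)$. On at least half of this event $|\eta|\ge b(m/2)^s$, so $\mathcal E(f)\ge b(m/2)^{1/\alpha}$. If $f=\operatorname{sign}p$, then $|\eta|\le|p-\eta|$ on the event. Hence $\mathcal E(f)\le\|p-\eta\|\sqrt m\le C\|p-\eta\|\,\mathcal E(f)^{\alpha/2}$. ■

The next lemma builds a task from two proposed regression functions. The difficulty is that averaging over one view can destroy the margin of the other. We prevent this by first adjusting the signs.

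**Lemma 9** *Let $A\ge1$ and $h,t>0$. Suppose that $F_v:\mathcal X_v\to[-1,1]$, for $v=1,2$, have margin constant $1/A$, and that*
$$|F_v|\ge h\ge t^s/A,\qquad \Pr(F_1F_2<0)\le t,\qquad \|F_1-F_2\|^2\le A\epsilon.$$
*Then some task satisfies Assumption 1, satisfies Assumption 2 with margin constant $c_1$, and has $\eta\operatorname{sign}F_1\ge c_1|F_1|$ outside an event of probability at most $4t$. Here $c_1>0$ depends only on $\alpha$ and $A$.*

**Proof:** Put $m_v=|F_v|$ and $e=\|F_1-F_2\|^2$, and start with the signs $a_v=\operatorname{sign}F_v$. Call a point $x$ of either view *unstable* if $\Pr(a_1\ne a_2|X_v=x)>2/3$. First flip unstable negative points, one at a time, until none remain. Then do the same for unstable positive points.

The second phase cannot make a negative point unstable, and a point is stable just after it is flipped. So all points end up stable, and each is flipped at most twice. A flip at $x$ lowers $\Pr(a_1\ne a_2)$ by at least $\Pr(X_v=x)/3$. Thus the final disagreement is at most $t$, and the flipped points have total mass at most $3t$.

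We also track $V=E[(m_1^2+m_2^2)\mathbb 1\{a_1\ne a_2\}]$, which is initially at most $e$. Just before a flip at $x\in\mathcal X_1$, we have $E[a_1a_2|x]\le-1/3$. Also $|m_2^2-m_1^2|\le\frac23m_1^2+\frac52(m_1-m_2)^2$. The flip therefore changes $V$ by
$$\Pr(X_1=x)\,E[(m_1^2+m_2^2)a_1a_2|x]\le\tfrac52\Pr(X_1=x)\,E[(m_1-m_2)^2|x].$$
The same bound holds in the second view. Summing over all flips gives $V\le11e$ at the end.

Using the final signs, define
$$\eta=\begin{cases}a_1(m_1+m_2)/4,&a_1=a_2,\\ h/16,&a_1\ne a_2.\end{cases}$$
Then $h/16\le|\eta|\le1/2$, and
$$\|\eta-\eta_v\|^2\le\|\eta-a_vm_v/2\|^2\le e/16+V\le12A\epsilon.$$
Stability gives $a_v\eta_v\ge m_v/12-h/24\ge m_v/24$. Hence $\eta_v$ has margin constant $1/(24A)$.

Outside an event of probability at most $4t$, the signs agree and $X_1$ was never flipped. There $\eta\operatorname{sign}F_1\ge|F_1|/4$. To check the margin of $\eta$, first let $u>8t$. Then
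$$\Pr\big(|\eta|<(u/2)^s/(4A)\big)\le4t+u/2\le u.$$
For $u\le8t$, we have $|\eta|\ge(u/8)^s/(16A)$ everywhere.

Finally, multiply $\eta$ by $1/(4\sqrt A)$. This scales the constants above, and Lemma 8(a) gives Assumption 1. ■

In each application, $A$ depends only on $\alpha$. We choose $b_0$ below the finitely many resulting values of $c_1$.

For $g\in(0,1]$, define
$$\psi_g(z)=\operatorname{sign}(z)\,\min\{1,\max\{|z|,\sqrt g\}\}^s.$$
We apply this profile at a random threshold, as in the proof of Cheeger's inequality.

**Lemma 10** *Let $G_v:\mathcal X_v\to\mathbb R$ satisfy $\|G_1-G_2\|^2\le g\le1$. For some $\theta\in[-1,1]$, the functions $F_v=\psi_g(G_v-\theta)$ satisfy the hypotheses of Lemma 9 with $\epsilon=\omega(g)$, $h=g^{s/2}$ and $t=C\sqrt g$. The constants $A$ and $C$ depend only on $\alpha$.*

**Proof:** Write $\psi_g=g^{s/2}\operatorname{sign}+\tilde\psi$. The function $\tilde\psi$ is absolutely continuous, and
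$$\int(\tilde\psi')^2=2s^2\int_{\sqrt g}^1z^{2s-2}dz\le C\omega(g)/g.$$
By Cauchy–Schwarz and Fubini, for all real $z,z'$,
$$\int\big(\psi_g(z-\theta)-\psi_g(z'-\theta)\big)^2d\theta\le8g^s|z-z'|+C\frac{\omega(g)}g(z-z')^2.$$
Draw $\theta$ uniformly from $[-1,1]$. The mean of $\|F_1-F_2\|^2$ is at most $C(g^{s+1/2}+\omega(g))\le C\omega(g)$. The mean of $\Pr(F_1F_2<0)$ is at most $\sqrt g$.

The Hardy–Littlewood maximal inequality states that, for a probability measure $\sigma$ on $\mathbb R$, the set of $\theta$ with $\sup_{u>0}\sigma([\theta-u,\theta+u])/(2u)>\lambda$ has length at most $3/\lambda$. Apply it to the laws of $G_1$ and $G_2$, and apply Markov's inequality to the two means. For a large enough $C$, some $\theta$ satisfies
$$\|F_1-F_2\|^2\le C\omega(g),\qquad\Pr(F_1F_2<0)\le C\sqrt g,\qquad\Pr(|G_v-\theta|\le u)\le Cu$$
for both $v$ and all $u>0$. The margin condition follows from $|\psi_g(z)|\ge\min\{1,|z|\}^s$, and is immediate if $s=0$. ■

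Following Benedek and Itai [1991], we associate a *list* with a learner. Draw its $n$ inputs and its internal randomness, and run it on all $2^n$ label vectors. The law of the resulting list does not depend on the task. For each task, the expected smallest excess risk in the list is at most the learner's expected excess risk.

**Lemma 11** *On any probability space, let $\phi_1,\dots,\phi_N$ be orthonormal with spread at least $\kappa$. For uniform $\xi\in\{-1,1\}^N$, put $Z_\xi=N^{-1/2}\sum_i\xi_i\phi_i$. Let $f_\xi$ be chosen, depending on $\xi$, from a fixed list of at most $2^n$ classifiers, where $n\le\kappa^2N/50$. Then*
$$E_\xi\Pr(f_\xi Z_\xi\le-\kappa/8)\ge\kappa^2/64.$$

**Proof:** Khintchine's inequality, $E|\sum\xi_ix_i|\ge(\sum x_i^2/2)^{1/2}$, gives $E_\xi E|Z_\xi|\ge\kappa/\sqrt2$. For fixed $f$, Bessel's inequality shows that $E[fZ_\xi]$ is sub-Gaussian in $\xi$ with variance parameter $1/N$. Hence $E_\xi E[f_\xi Z_\xi]\le\sqrt{2n\ln2/N}\le\kappa/5$.

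It follows that $E_\xi E(f_\xi Z_\xi)_-\ge\kappa/4$. Since $\|Z_\xi\|=1$, Cauchy–Schwarz bounds the same quantity by $\kappa/8+\big(E_\xi\Pr(f_\xi Z_\xi\le-\kappa/8)\big)^{1/2}$. ■

The next lemma transfers a Gaussian rotation to a finite product space. It adapts the invariance argument of Mossel et al. [2010], with a rounding to the simplex in the manner of Isaksson and Mossel [2012].

Let $\pi$ be a distribution of full support on a set $\Omega$ of size $q$, with an orthonormal basis $1,\chi_1,\dots,\chi_{q-1}$. Every function on $\Omega^d$ is a multilinear polynomial in the $d$ blocks $(\chi_l(x_i))_l$. Write $f_S$ for the part of $f$ that involves exactly the blocks in $S$. If $X\sim\pi^d$, and $X'$ independently keeps coordinate $i$ with probability $r_i$ and otherwise resamples it, then
$$E[f(X)f'(X')]=\sum_S\Big(\prod_{i\in S}r_i\Big)\langle f_S,f'_S\rangle.\tag{2}$$

We use hypercontractivity in the following form [Mossel et al., 2010, Section 3.2]. There is a constant $C_\pi$ such that every multilinear polynomial $T$ of degree at most $D$ satisfies $\|T\|_3\le C_\pi^D\|T\|_2$. This remains true when any of the blocks are replaced by independent standard Gaussian vectors.

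**Lemma 12** *Fix $\pi$, a finite set $\mathcal Z$, and $r,\zeta\in(0,1)$. There is $J_0$ such that every $w:\Omega^d\to\mathcal Z$, for every $d$, admits a set $J$ of at most $J_0$ coordinates with the following property.*

*For every integer $M\ge1$ and angle $0<\beta\le\pi/(2M)$, there are $\mathcal Z$-valued random variables $B_0,\dots,B_M$ such that, for $i<j$, the law of $(B_i,B_j)$ is within total variation $\zeta$ of that of $(w(X),w(X'))$. Here $X'$ keeps coordinates in $J$ with probability $r$, and the others with probability $r\cos((j-i)\beta)$.*

**Proof:** For $z\in\mathcal Z$, let $T_z=\sum_Sr^{|S|/2}(\mathbb 1\{w=z\})_S$. These polynomials sum identically to $1$. They are nonnegative on $\Omega^d$, being averages of indicators. Let $U_z$ be the truncation of $T_z$ to degree $D$, so that $\|T_z-U_z\|^2\le r^D$. Put
$$I_i=\sum_z\sum_{S\ni i}\|(U_z)_S\|^2,\qquad J=\{i:I_i>\tau\}.$$
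Since $\sum_iI_i\le D$, we have $|J|\le D/\tau$.

Replace the blocks outside $J$, one at a time, by standard Gaussian vectors. This preserves $L_2$ norms of multilinear polynomials. The function $x\mapsto(x_-)^2$ has a Lipschitz derivative. Convolving it with a narrow symmetric kernel gives a function $\Psi$ within any prescribed uniform distance $\lambda$ of it, with $\Psi'''$ bounded.

The first two moments of a block are unchanged by its replacement. By Taylor's theorem and hypercontractivity, replacing block $i$ changes $E\Psi(U_z)$ by at most $\|\Psi'''\|_\infty C_\pi^{3D}I_i^{3/2}$. After all the replacements,
$$\|(U_z)_-\|^2\le r^D+2\lambda+\|\Psi'''\|_\infty C_\pi^{3D}D\sqrt\tau.$$
Choose $D$, then $\lambda$, then $\tau$, independently of $d$ and $w$, so that after the replacements $\|(T_z)_-\|\le\zeta'=\zeta/(2|\mathcal Z|^3)$ for every $z$.

Let $p_z=(T_z)_+/\sum_{z'}(T_{z'})_+$. Because $\sum_zT_z=1$, we have $\sum_z|p_z-T_z|\le2\sum_z(T_z)_-$. Thus $\|p_z-T_z\|\le2|\mathcal Z|\zeta'$.

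Draw $X_J$ and two independent Gaussian arrays $\Gamma,\Gamma'$, and put $\Gamma_i=\Gamma\cos(i\beta)+\Gamma'\sin(i\beta)$. Given these variables, draw the $B_i$ independently from the probability vectors $p(X_J,\Gamma_i)$. Then $\Pr(B_i=z,B_j=z')$ is within $4|\mathcal Z|\zeta'$ of
$$E[T_z(X_J,\Gamma_i)\,T_{z'}(X_J,\Gamma_j)].$$
The arrays $\Gamma_i,\Gamma_j$ have correlation $\cos((j-i)\beta)$. By (2), this expectation equals $\Pr(w(X)=z,w(X')=z')$. Summing over $z,z'$ proves the claim. ■

We now show that a path which spends little time near zero pays for each change of sign. At the critical exponent every dyadic scale contributes equally, which produces the logarithm.

**Lemma 13** *Let $B_0,\dots,B_M$ be nonzero real random variables. Suppose that $E(B_{i+1}-B_i)^2\le e$ for $i<M$, and that $\Pr(|B_i|<bu^s)\le u+\zeta$ for all $i$ and all $u\in(0,1]$. If $p=\Pr(B_0B_M<0)$ is at least $4M\zeta>0$, then*
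$$e\ge c\,p^{1+2s}\,\omega(M^{-2}).$$

**Proof:** If $s=0$, a change of sign requires some $|B_i|<b$ or a step of length at least $2b$. Hence $p\le(M+1)\zeta+Me/(4b^2)$. This gives $e\ge2b^2p/M$, as required.

Let $s>0$. Put $u_l=2^{-l}p/4$, $h_l=bu_l^s$ and $w_l=h_l-h_{l+1}$. We use the bands $[h_{l+1},h_l]$ with $1\le2^l\le M$, for which $u_l\ge\zeta$. Since $\Pr(|B_0|<h_0)\le p/2$, we may assume, after negating all the variables if necessary, that
$$\Pr(B_0\ge h_0,\ B_M<0)\ge p/4.$$

Let $D_{il}$ be the length of the part of band $l$ lying between $B_i$ and $B_{i+1}$. Put $e_l=M^{-1}\sum_iED_{il}^2$. The bands have disjoint interiors, so $\sum_le_l\le e$. On the event above the path crosses every band, so $\sum_iED_{il}\ge pw_l/4$.

We have $D_{il}\in\{0,w_l\}$ unless $B_i$ or $B_{i+1}$ lies strictly inside the band. That event has probability at most $4u_l$. Using Cauchy–Schwarz on it, and averaging over $i$, gives
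$$\frac{pw_l}{4M}\le2\sqrt{u_le_l}+\frac{e_l}{w_l}.$$
One of the two terms is at least half of the left side. Since $2^l\le M$, either case yields $e_l\ge2^lpw_l^2/(64M^2)$. Therefore
$$e\ge c\,\frac{p^{1+2s}}{M^2}\sum_{1\le2^l\le M}2^{l(1-2s)}.$$
The sum has order $1$, $1+\ln M$ or $M^{1-2s}$, according as $s>1/2$, $s=1/2$ or $s<1/2$. ■

**Proof of Proposition 1:** Each estimated coefficient is unbiased and has variance at most $1/n$. By Lemma 8(b), the discarded part of $\eta_1$ has squared norm at most $8\epsilon/g$. Thus $E\|\hat p-\eta\|^2\le N(g)/n+8\epsilon/g+2\epsilon$. Apply Lemma 8(c) and Jensen's inequality. ■

**Proof of Theorem 2:** Take an $n$-label learner with worst-case risk $R$ on low-noise tasks of redundancy $\omega(g)$. The new learner generates the associated list, which requires only $P$. It then minimizes the empirical error over the list on $\lceil n/\delta^2\rceil$ labeled examples.

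Let $\eta$ satisfy Assumption 1 with $\epsilon=\delta^2g/8$. By Lemma 8(b), the functions $G_v=\eta_v/\delta$ satisfy $\|G_1-G_2\|^2\le g$. Lemmas 10 and 9 give $\theta\in[-1,1]$ and an auxiliary low-noise task of redundancy $\omega(g)$. Its Bayes classifier differs from
$$f_0=\operatorname{sign}(\eta_1-\delta\theta)$$
with probability at most $C\sqrt g\le C\delta$.

Apply Lemma 8(c) to the auxiliary task, and then Jensen's inequality. The expected disagreement between $f_0$ and the nearest member of the list is at most $C(R^\alpha+\delta)$. On the original task, $\mathcal E(f_0)\le\|\eta-\eta_1\|+\delta\le2\delta$. Empirical minimization over at most $2^n$ classifiers adds at most $C\delta$ in expectation. Taking the infimum over learners finishes the proof. ■

**Proof of Theorem 3:** For $\xi\in\{-1,1\}^N$, let $G_1=16Z_\xi/\kappa$, and define $G_2$ in the same way from the partners $\phi_i'$. Then $\|G_1-G_2\|^2\le g'=512g/\kappa^2\le1$. Lemmas 10 and 9 give an admissible task for each $\xi$.

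Where $fZ_\xi\le-\kappa/8$, we have $f\cdot(G_1-\theta)\le-1$, and so $fF_1=-1$. On the task indexed by $\xi$, it follows that
$$\mathcal E(f)\ge c\Big(\Pr(fZ_\xi\le-\kappa/8)-C\sqrt{g'}\Big).$$
Take $f$ to be the best member of the learner's list and average over $\xi$. Lemma 11 gives a lower bound of $c(\kappa^2/64-C\sqrt{g'})$. This is of order $\kappa^2$ when $g/\kappa^6$ is small enough. ■

**Proof of Theorem 4:** Put $r=1-\rho$ and $f=\operatorname{sign}\eta_1$, and use the canonical variates of $P_0$ as the basis $\chi_l$. Their products are canonical variates of $P$. A product involving the coordinates in $S$ has correlation at most $r^{|S|}$. Lemma 8(b) therefore gives
$$\sum_S(1-r^{2|S|})\|(\eta_1)_S\|^2\le8\epsilon.\tag{3}$$

*(a)* By Assumption 2, $\eta_1$ never vanishes. Round it away from zero to a multiple of $\sqrt\epsilon$, and call the result $w$. Then $|w|\le2$, $\operatorname{sign}w=f$, and $w$ has margin constant $b$. Apply Lemma 12 with
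$$\zeta=\epsilon\sqrt\rho,\qquad\beta=\arccos r,\qquad M=\lfloor1/(2\sqrt g)\rfloor.$$
We have $M\ge1/(4\sqrt g)$ and $\sqrt{2\rho}\le\beta\le\pi\sqrt{\rho/2}$. Hence $(8k)^{-1/2}\le M\beta\le\pi/2$.

For adjacent indices, (2) and (3) give
$$E(\eta_1(X)-\eta_1(X'))^2=2\sum_S\big(1-r^{|S|+|S\setminus J|}\big)\|(\eta_1)_S\|^2\le16\epsilon.$$
Rounding raises this to at most $36\epsilon$. Thus $E(B_{i+1}-B_i)^2\le36\epsilon+16\zeta\le52\epsilon$. Each $B_i$ also satisfies the margin hypothesis of Lemma 13.

Let $p=\Pr(B_0B_M<0)$. Either $p<4M\zeta\le2\epsilon$, or Lemma 13 gives $p^{1+2s}\le C\epsilon/\omega(M^{-2})\le C\epsilon/\omega(g)$. Since $\epsilon\le\mu$ and $p\le1$, both cases give $p\le C\mu$.

Now apply (2) to $f$ and the pair of indices $0,M$:
$$\frac12\sum_S\Big(1-r^{|S|}\cos(M\beta)^{|S\setminus J|}\Big)\|f_S\|^2\le p+\zeta\le C\mu.$$
We have $\cos(M\beta)^k\le\exp(-k(M\beta)^2/2)\le\exp(-1/16)$. It follows that $\sum_{|S\setminus J|\ge k}\|f_S\|^2\le C\mu$, which is (a).

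*(b)* Let $p_1$ and $p_2$ be the projections of $\eta_1$ and $f$ onto $W_J$. By (3) and part (a),
$$\|p_1-\eta_1\|^2\le16\epsilon/g,\qquad\|p_2-f\|^2\le C\mu.$$
The risk of $\operatorname{sign}p_2$ exceeds that of $f$ by at most $C\mu$.

For a second candidate, let $H>0$. Wherever $\operatorname{sign}(p_1+Hp_2)\ne f$, we have
$$(p_1+Hp_2-\eta_1-Hf)^2\ge(|\eta_1|+H)^2\ge4H|\eta_1|.$$
So the risk of this classifier exceeds that of $f$ by at most $C(\epsilon/(gH)+H\mu)$. The choice $H=\sqrt{\epsilon/(g\mu)}$ makes this $C\sqrt{\mu\epsilon/g}$.

By Lemma 8, $\mathcal E(f)\le C\epsilon^{1/(2-\alpha)}$. This is at most $C\Delta$, because $\mu\ge\epsilon^{\alpha/(2-\alpha)}$. The class therefore contains a classifier with excess risk at most $C\Delta$.

Finally, the class is a union of at most $(d+1)^{J_0}$ classes, each of VC dimension at most $\dim W_J\le q^{J_0}(qd)^{k-1}$. The standard VC bound, with bounded differences and a union bound over $J$, gives the estimation term. ■

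**Proof of Theorem 5:** The upper bound for the cube is Theorem 4(b). For the tree, $(1-\rho)^k\le1-g/2$, so $N(g/2)\le(d+1)^{k-1}$. Proposition 1 with cutoff $g/2$, together with $\mathcal E\le1$, gives its upper bound.

*Lower bound for the cube.* Choose $j\ge0$ with $\nu=2^{-j}\in(\mu/2,\mu]$. Let $Q$ be the set of strings whose first $j$ bits equal $1$. Since $\mu\ge\epsilon\ge\rho$, we have
$$j\rho\le\rho\log_2(2/\rho)\le C\sqrt g.$$
Form $Z_\xi$ from the $N=\binom{d-j}k$ parities of degree $k$ in the remaining bits. Put $G=16Z_\xi$, so that $\|G(X_1)-G(X_2)\|^2\le g'=512g$. Take $c_0\le1/512$, and let $\theta$ and $A$ be given by Lemma 10 for $g'$.

Let $H=\min\{1,\sqrt{\epsilon/(\mu g)}\}$, so that $\Delta=H\mu$. Writing $\operatorname{clip}$ for truncation to $[-1,1]$, define
$$F=\begin{cases}\frac12\big(\nu^s\psi_{g'}(G-\theta)+H\operatorname{clip}(G-\theta)\big)&\text{on }Q,\\1&\text{off }Q,\end{cases}$$
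and put $F_v=F(X_v)$. We verify the hypotheses of Lemma 9, using the independence of the first $j$ coordinate pairs from the rest.

* Exactly one view lies in $Q$ with probability at most $\nu j\rho\le\rho$. Hence
$$\|F_1-F_2\|^2\le4\rho+C\nu\big(\nu^{2s}\omega(g)+H^2g\big)\le C\epsilon.$$
* We have $\Pr(F_1F_2<0)\le\nu j\rho+C\nu\sqrt{g'}\le t$, where $t=C\nu\sqrt g$ for a suitable $C$.
* The two summands in $F$ have the same sign. So $|F|\ge\frac12(\nu\sqrt{g'})^s\ge ct^s$ everywhere.
* For the same reason, $\Pr(|F_v|<u^s/(2A))\le\nu\min\{1,u/\nu\}\le u$.

All these constants depend only on $\alpha$. Lemma 9 gives an admissible task for each $\xi$.

If $X_1\in Q$ and $fZ_\xi(X_1)\le-1/8$, then $fF_1\le-H/2$. For $n\le N/50$, apply Lemma 11 to the learner's list, conditionally on $X_1\in Q$ and with $\kappa=1$. The average excess risk is at least
$$cH(\nu/64-4t).$$
This is at least $cH\mu=c\Delta$ when $c_0$ is small enough. Since $j$ does not depend on $d$, the number $N$ has order $d^k$.

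*Lower bound for the tree.* Put $\mu'=\min\{1,\epsilon/g\}^{1/(1+2s)}$, and choose $\nu=2^{-j}\in(\mu'/2,\mu']$ and $Q$ as before. For large $d$, the set $Q$ is a union of cells of $\Pi_1$. Let $m=\lfloor\log_2N_k\rfloor$. Assign independent uniform signs $\xi$ to the $N=\nu2^m$ prefixes of length $m$ that occur in $Q$. Let $F$ equal $\nu^s$ times the assigned sign on $Q$, and $1$ off $Q$.

This function is $\Pi_k$-measurable. Also $\Pr(\Lambda=0)=\rho$ and $\Pr(\Lambda<k)\le g$. Hence, with $F_v=F(X_v)$,
$$\|F_1-F_2\|^2\le8\nu\rho+4\nu^{1+2s}g\le12\epsilon,\qquad\Pr(F_1F_2<0)\le t=2\nu g.$$
Moreover $|F|\ge\nu^s\ge t^s$, and $F$ has margin constant $1$. So Lemma 9 applies.

Conditionally on $X_1\in Q$, the normalized indicators of the prefixes are orthonormal and have spread $1$, and $Z_\xi$ is the assigned sign. For $n\le N/50$ and small $c_0$, Lemma 11 gives average excess risk at least
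$$c\nu^s(\nu/64-8\nu g)\ge c(\mu')^{1+s}=c\min\{1,\epsilon/g\}^{1/(2-\alpha)}.$$
Again $N$ has order $d^k$. ■

**Proof of Corollary 6:** For $\alpha\ge2/3$, the ratio $K\rho/\omega(\rho)$ tends to zero with $\rho$. Choose $\rho\le c_0/K$ so small that the term $C\Delta$ in Theorem 4(b), with $k=1$, is at most $\delta/2$. Then $O(\log d)$ labels suffice on the cube. For the tree, use the lower bound of Theorem 5 with $k=K$, where $g=\epsilon$. ■

**Proof of Proposition 7:** For $j\in[d]$, consider the task $\eta=(X_1)_j/2$. It has $\eta_1=\eta$ and $|\eta_2|=(1-\rho)/2\ge1/4$, so Assumption 2 holds. Also $\|\eta-\eta_2\|^2\le\rho/2$, so Lemma 8(a) gives Assumption 1.

Run the learner on all $d$ tasks with the same inputs and internal randomness. Its outputs $p_1,\dots,p_d$ lie in one space of dimension at most $d/50$. Evaluation at a test point is a linear functional on this space. By Sauer's lemma, the vector $(\operatorname{sign}p_j)_j$ therefore takes at most $(50e)^{d/50}\le e^{d/8}$ values.

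The maximal inequality for sums of independent signs now gives
$$E\sum_j(X_1)_j\operatorname{sign}p_j\le\sqrt{2d\cdot d/8}=d/2.$$
On average over $j$, the learner thus disagrees with the Bayes classifier with probability at least $1/4$. Since $|\eta|=1/2$, its average excess risk is at least $1/8$. ■
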